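\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\db}{\bar d}
\newcommand{\eps}{\epsilon}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Mixing-Free Robust Inference for Finite Markov Chains\\ with Misclassified States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum density power divergence estimator (MDPDE) of a finite Markov chain uses the data only through their one-step transition counts. We ask whether transition tables hold enough information for robust inference when a fraction $\eps$ of the recorded states is wrong. One-step tables do not. Every consistent estimator based on them can have a maximum bias that exceeds the optimal one by a factor of the order of the mixing time. Two-way tables at all lags do, up to a factor depending only on the number $K$ of states. We prove that the Hamming transport distance between two $K$-state chains is within a factor $O(K)$ of an explicit distance between their two-point marginals. This holds for all transition matrices, initial distributions and horizons, and the order $K$ is sharp. The proof rests on a second result: a $K$-state chain changes appreciably on only $O(K)$ dyadic time scales. Screening the MDPDE with the multi-step tables preserves its asymptotic distribution under pure data. In every parametric model, it also brings the maximum bias at level $\eps$ down to the universal lower bound at level $O(K\eps)$. For multiple sequences we obtain a finite-sample bound that covers absorbing chains.
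\end{abstract}

\section{Introduction}

Markov chains are often fitted to records, such as credit ratings or disease stages, in which states persist for a long time and are occasionally entered wrongly. One wrong entry inside a long stay creates two spurious transitions. When true transitions are rare, a small error rate can therefore dominate the data.

Let $X_0,\ldots,X_T$ be a time-homogeneous Markov chain on $S=\{1,\ldots,K\}$, $K\ge2$, with transition matrix in a family $\{P(\theta):\theta\in\Theta\subseteq\mathbb R^d\}$. Let $\nu_{ij}$ count its transitions from $i$ to $j$. Building on Basu et al.\ (1998), Ghosh (2020) defined the MDPDE $\widehat\theta_\alpha$, $\alpha>0$, as the minimizer of
\[
\sum_{i,j}\Big\{\nu_{i+}\,p_{ij}(\theta)^{1+\alpha}-(1+1/\alpha)\,\nu_{ij}\,p_{ij}(\theta)^\alpha\Big\},\qquad \nu_{i+}=\sum_j\nu_{ij}.
\]
The limit $\alpha=0$ is the maximum likelihood estimator (MLE). He studied robustness by contaminating the rows of the transition matrix, interpreted this as misclassification of states, and proposed the maxbias curve as a topic for further study.

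A contaminated transition matrix still generates a Markov chain, for which the counts $\nu_{ij}$ and the first state are sufficient. A record with misclassified states is generally not Markov, because the process continues from the true state. This raises a question that comes before the choice of a divergence: \emph{which transition tables must be kept in order to estimate as robustly as one could from the whole record?}

The tools for making this precise are classical. Replacement outliers in time series were analyzed by K\"unsch (1984) and Martin and Yohai (1986). Papantoni-Kazakos and Gray (1979) connected robustness with distances of the type of Ornstein's $\db$. Donoho and Liu (1988) and He and Simpson (1993) showed how a modulus of continuity governs the best possible bias. The difficulty is that $\db$ has no usable formula for Markov chains. It need not be attained by a Markov coupling (Ellis, 1976). The transport distances computed by O'Connor et al.\ (2022) and Calo et al.\ (2024) allow only couplings that do not look ahead, and bounds such as that of Marton (1996) deteriorate as mixing slows down.

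The nearest work in spirit concerns tree Ising models. Bresler and Karzand (2020) bounded the distance between $r$-point marginals by $r2^r$ times that between two-point marginals, and Boix-Adser\`a et al.\ (2021) fitted all pairwise marginals to obtain robustness. Those results control a bounded number of coordinates, whereas we need to control the entire path.

Our main result, Theorem \ref{T:main}, is that two-point marginals determine the transport distance up to a factor $O(K)$. Repeated bisection of the time axis, a familiar device (Koml\'os et al., 1975), gives such a comparison with a loss logarithmic in the horizon. Our contribution is to remove all dependence on the horizon and on mixing, with the sharp dependence on $K$. Section 2 states this result and derives a robust estimator from it. Section 3 shows that one-step counts fail, that the order $K$ is attained, and that step-by-step couplings cannot prove the theorem. Section 4 treats multiple sequences. Proofs of the theorems are in the Appendix.

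\section{Robust Estimation under Misclassification}

\subsection{The Maxbias and Its Lower Bound}

Write $\TV$ for total variation distance, that is, half the $\ell_1$ distance. For two processes $X,X'$ on $S$, put
\[
\db_T=\min\ \frac1{T+1}\sum_{t=0}^T\Pr(X_t\ne X_t'),
\]
the minimum being over all couplings. We use the following facts (Shields, 1996, Section I.9). For stationary processes, $\db_T$ converges to Ornstein's distance $\db$, which is the minimum of $\Pr(X_0\neq X_0')$ over stationary couplings. For ergodic processes, an ergodic coupling attains this minimum.

For the estimation problem of Sections 2 and 3, we observe one stationary sequence and every $P(\theta)$ is irreducible and aperiodic. An \emph{$\eps$-contamination} is any rule, possibly random and depending on the whole path, that replaces at most $\eps(T+1)$ states. The \emph{maxbias} of an estimator $\widehat\theta$ computed from the contaminated record is
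\[
b(\theta,\eps)=\inf\Big\{b:\ \lim_{T\to\infty}\ \sup\ {\Pr}_\theta\big(\|\widehat\theta-\theta\|>b\big)=0\Big\},
\]
where the supremum is over $\eps$-contaminations. We call $\widehat\theta$ \emph{consistent} if it converges in probability to $\theta$ under pure data, for every $\theta$. Define the modulus
\[
\omega(\theta,r)=\sup\{\|\theta'-\theta\|:\ \db(\theta,\theta')<r\}.
\]
The usual indistinguishability argument gives our benchmark.

\begin{theorem}\label{T:lower}
Every consistent estimator satisfies $b(\theta,\eps)\ge\omega(\theta,\eps)$ for all $\theta$ and all $\eps>0$.
\end{theorem}

\subsection{Two-Way Tables and the Transport Distance}

For $0\le s\le t\le T$, let $\delta(s,t)$ be the total variation distance between the laws of $(X_s,X_t)$ and $(X'_s,X'_t)$. A \emph{pairing} is a family of disjoint subsets $\{s,t\}$ of $\{0,\ldots,T\}$, with $s=t$ allowed. Put
\[
\bar\delta_T=\frac1{T+1}\ \max_{\text{pairings }\mathcal M}\ \sum_{\{s,t\}\in\mathcal M}\delta(s,t).
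\]
For Markov chains, $\bar\delta_T$ is computed from matrix powers and one maximum-weight matching.

\begin{theorem}\label{T:main}
There is a universal constant $C$ such that any two time-homogeneous Markov chains on $K$ states, with arbitrary transition matrices and initial distributions, satisfy
\[
\bar\delta_T\ \le\ \db_T\ \le\ CK\,\bar\delta_T\qquad\text{for every }T.
\]
In particular, if both chains are stationary and $\delta_k=\delta(0,k)$, then
\begin{equation}\label{E:stat}
\tfrac12\sup_{k\ge1}\delta_k\ \le\ \db\ \le\ CK\sup_{k\ge1}\delta_k .
\end{equation}
\end{theorem}

The chains may be reducible, periodic or non-reversible. The proof gives $C=10^7$, which we have not tried to optimize.

\subsection{The Time Scales of a Finite Chain}

Bisection costs one unit of $\bar\delta_T$ for each dyadic time scale, and the number of such scales is unbounded. We show that only the scales on which the powers of a transition matrix actually change need to be paid for. The next theorem counts them. For a stochastic matrix $P$, let $P^k_x$ be row $x$ of $P^k$, and put
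\[
\Phi(k)=\sum_y\max_xP^k(x,y)\in[1,K].
\]
This is non-increasing in $k$. Its logarithm is known in information theory as the maximal leakage of $P^k$ (Issa et al., 2020).

\begin{theorem}\label{T:scales}
Let $P$ be any $K\times K$ stochastic matrix. If $k\geq1$ is a common multiple of $1,\ldots,K$, then
\begin{equation}\label{E:leak}
\max_x\TV(P^{3k}_x,P^{6k}_x)\le70\,\{\Phi(k)-\Phi(8k)\}.
\end{equation}
Consequently, if $N$ is such a common multiple and $k_j=3N2^j$, then
\[
\sum_{j\ge0}\max_x\TV\big(P_x^{k_j},P_x^{2k_j}\big)\le210\,(K-1).
\]
\end{theorem}

The divisibility condition removes periodicity. The theory of metastability describes a finite hierarchy of time scales as a small parameter tends to zero (Freidlin and Wentzell, 1984). Theorem \ref{T:scales} needs no small parameter and no separation of scales.

\subsection{The Screened MDPDE}

Let $M_k(\theta)$ be the law of $(X_0,X_k)$. Let $\widehat M_k$ be the empirical distribution of the pairs $(Y_t,Y_{t+k})$, $0\le t\le T-k$, in the observed record $Y$. Choose integers $L_T\to\infty$ and positive numbers $a_T\to0$ with $L_T^3=o(Ta_T^2)$, and set
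\[
G_T(\theta)=\max_{1\le k\le L_T}\TV\big(\widehat M_k,M_k(\theta)\big),\qquad
\Theta_T=\Big\{\theta:\ G_T(\theta)\le\inf_\Theta G_T+a_T\Big\}.
\]
The \emph{screened MDPDE} $\widetilde\theta_\alpha$ equals $\widehat\theta_\alpha$ if $\widehat\theta_\alpha\in\Theta_T$, and is any point of $\Theta_T$ otherwise.

\begin{theorem}\label{T:est}
For every model and every $\alpha\ge0$, the following hold.
\begin{itemize}
\item[(i)] The maxbias of $\widetilde\theta_\alpha$ satisfies $b(\theta,\eps)\le\omega(\theta,21CK\eps)$ for all $\theta$ and all $\eps>0$.
\item[(ii)] Suppose that the data are pure, $P(\cdot)$ is differentiable at the true value $\theta$, and $\widehat\theta_\alpha-\theta=O_P(T^{-1/2})$. Then $\Pr(\widetilde\theta_\alpha=\widehat\theta_\alpha)\to1$.
\end{itemize}
\end{theorem}

Part (i) matches Theorem \ref{T:lower} up to a rescaling of $\eps$ that depends only on $K$. The rate assumed in (ii) is supplied by Theorem 2.1 of Ghosh (2020) under its regularity conditions. The asymptotic confidence sets and Wald-type tests of that paper therefore remain valid under pure data after screening. At each fixed $\theta$, the estimator $\widetilde\theta_0$ has the limit law of the MLE.

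\section{Examples and Illustrations}

Below, $U$ is the $K\times K$ matrix with all entries $1/K$. The \emph{mixing time} $\tau$ of $P$ is the least $k$ with $\max_{x,y}\TV(P_x^k,P_y^k)\le1/2$.

\subsection{Example 1: A Chain with Persistent States}

Consider $P(\theta)=(1-\theta)I+\theta U$, $0<\theta<1$, an equicorrelation chain in the terminology of Hjort and Varin (2008). Its mixing time is of order $1/\theta$. Say that an estimator has \emph{range $r$} if it depends only on the first $r$ states and on the counts of words of $r+1$ consecutive states. The MLE and all MDPDEs have range one. The MDPDEs for chains of order $r$ in Ghosh (2020, Section 5.2) have range $r$.

\begin{theorem}\label{T:counts}
In this model, let $\theta\le1/2$ and $0<\eps<1/64$.
\begin{itemize}
\item[(i)] Every consistent estimator of range $r$ has $b(\theta,\eps)\ge(1-\theta)\eps/r$.
\item[(ii)] The modulus satisfies $\theta\eps\le\omega(\theta,\eps)\le64\,\theta\eps$.
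\item[(iii)] The screened MDPDE has $b(\theta,\eps)\le128\,\theta\eps$.
\end{itemize}
\end{theorem}

So the optimal maxbias is of order $\theta\eps$, and one-step counts lose a factor of order $\tau$ whatever divergence is used. Even for $K=2$, no consistent estimator of fixed range satisfies Theorem \ref{T:est}(i) with any constant in place of $21CK$.

\subsection{Example 2: Sharpness of the Factor $K$}

Let $K=2m$, and label the states $(j,\sigma)$ with $1\le j\le m$ and $\sigma=\pm1$. Put $\rho_j=2^{-2^{-j}}$, so that $\rho_j^2=\rho_{j-1}$. Let $P_0$ keep $j$ and multiply $\sigma$ by an independent sign with mean $\rho_j$. Consider the stationary chains with the symmetric positive matrices
\[
P=\rho_mP_0+(1-\rho_m)U,\qquad Q=\rho_mP_0^2+(1-\rho_m)U .
\]
We have $P^k=\rho_m^kP_0^k+(1-\rho_m^k)U$, and similarly for $Q$. Hence a telescoping sum gives
\[
\delta_k=\frac{\rho_m^k}{2m}\sum_{j=1}^m(\rho_j^k-\rho_{j-1}^k)\le\frac1K\qquad\text{for all }k .
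\]
Let $f_j$ equal $\sigma$ at $(j,\sigma)$ and zero elsewhere. The expectations of $f_j(X_0)f_j(X_{2^j})$ under the two chains differ by $\rho_m^{2^j}/(4m)\ge1/(8m)$. Since $|f_j|\le 1$ and $\sum_j|f_j(x)-f_j(y)|\le2$, an optimal stationary coupling bounds the sum of these $m$ differences by $4\db$. Therefore
\[
\db\ \ge\ \frac1{32}\ \ge\ \frac K{32}\sup_k\delta_k .
\]
Also $\bar\delta_T\le 1/K$ and $\db_T\to\db$. Both upper bounds in Theorem \ref{T:main} thus have the best possible order in $K$, even for reversible chains.

\subsection{Example 3: Failure of Step-by-Step Couplings}

Let $K=3$ and $0<s<1$. Under $P$, the next state is $3$ with probability $s$, $0$ or $1-s/2$ when the current state is $1$, $2$ or $3$, respectively. Otherwise it is uniform on $\{1,2\}$. Let $Q$ be $P$ with the labels $1$ and $2$ exchanged. Both have stationary law $(1/4,1/4,1/2)$.

All rows give equal mass to states $1$ and $2$, and $P$ and $Q$ act identically on such vectors. Thus $Q^k=QP^{k-1}$, so $\delta_k\le s$ and (\ref{E:stat}) gives $\db=O(s)$.

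Now take a stationary Markov coupling whose transition from $(x,y)$ couples $P_x$ with $Q_y$, as in O'Connor et al.\ (2022). Let $\pi$ be its stationary law and $c$ its probability of disagreement. The set of pairs with exactly one coordinate equal to $3$ is entered from $(1,1)$ and from $(2,2)$ with probability $s$. It is left with probability at most $3s/2$. Balancing these flows gives
\[
\tfrac32c\ \ge\ \pi(1,1)+\pi(2,2)\ \ge\ \tfrac12-c .
\]
So $c\ge1/5$ however small $s$ is, and such couplings cannot give Theorem \ref{T:main}.

\section{Further Extension: Multiple Sequences and Absorbing Chains}

Suppose that we observe $n$ independent sequences of length $T+1$, with initial law $p_0(\theta)$ and transition matrix $P(\theta)$. Neither stationarity nor ergodicity is assumed. The absorbing epidemic and credit-rating models of Ghosh (2020) are therefore included. A contamination may replace any $\eps n(T+1)$ entries, and so may affect every sequence.

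Define $b$ and $\omega$ as before, with $n\to\infty$ and with $\db_T$ in place of $\db$. Let $\widehat M_{st}$ be the empirical table of the states at times $s$ and $t$, and $M_{st}(\theta)$ its model counterpart. For $a_n>0$, put
\[
G_n(\theta)=\frac1{T+1}\max_{\mathcal M}\sum_{\{s,t\}\in\mathcal M}\TV\big(\widehat M_{st},M_{st}(\theta)\big),\qquad
\Theta_n=\Big\{\theta:\ G_n(\theta)\le\inf_\Theta G_n+a_n\Big\}.
\]

\begin{theorem}\label{T:panel}
Let $\theta$ be the true value and $0<\zeta<1$. With probability at least $1-\zeta$, every $\theta'\in\Theta_n$ satisfies
\[
\db_T(\theta,\theta')\le CK\left(2\eps+a_n+\sqrt{\frac{2K^2+2\log\{(T+1)^2/\zeta\}}{n}}\ \right).
\]
If $a_n\to0$, any estimator taking values in $\Theta_n$ has $b(\theta,\eps)\le\omega(\theta,3CK\eps)$. Every consistent estimator has $b(\theta,\eps)\ge\omega(\theta,\eps)$.
\end{theorem}

\section{Concluding Remarks}

Under misclassification, reducing the record to its one-step counts can cost a factor of the order of the mixing time in maxbias. Reducing it to two-way tables at all lags costs at most a factor $O(K)$ in the contamination level.

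These are statements about orders of magnitude, and our value of $C$ is too large for numerical use. Example 2 proves that the comparison of distances is sharp. It does not exclude a better dependence on $K$ for a procedure that combines the tables differently. Our proof also uses time homogeneity, and the case of time-dependent transition matrices is not settled here.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 549--559.

Boix-Adser\`a, E., Bresler, G. and Koehler, F. (2021). Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969.

Bresler, G. and Karzand, M. (2020). Learning a tree-structured Ising model in order to make predictions. \emph{Ann Stat}, 48, 713--737.

Calo, S., Jonsson, A., Neu, G., Schwartz, L. and Segovia-Aguas, J. (2024). Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056.

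Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann Stat}, 16, 552--586.

Ellis, M. H. (1976). The $\db$-distance between two Markov processes cannot always be attained by a Markov joining. \emph{Israel J Math}, 24, 269--273.

Freidlin, M. I. and Wentzell, A. D. (1984). \emph{Random Perturbations of Dynamical Systems}. Springer.

Ghosh, A. (2020). Robust parametric inference for finite Markov chains. arXiv:2004.01249.

Hanson, D. (1972). On the product of the primes. \emph{Canad Math Bull}, 15, 33--37.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann Stat}, 21, 314--337.

Hjort, N. L. and Varin, C. (2008). ML, PL, QL in Markov chain models. \emph{Scand J Stat}, 35, 64--82.

Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. \emph{IEEE Trans Inf Theory}, 66, 1625--1657.

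Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z Wahrsch Verw Gebiete}, 32, 111--131.

K\"unsch, H. (1984). Infinitesimal robustness for autoregressive processes. \emph{Ann Stat}, 12, 843--863.

Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. \emph{Ann Stat}, 14, 781--818.

Marton, K. (1996). Bounding $\db$-distance by informational divergence: a method to prove measure concentration. \emph{Ann Probab}, 24, 857--866.

O'Connor, K., McGoff, K. and Nobel, A. B. (2022). Optimal transport for stationary Markov chains via policy iteration. \emph{J Mach Learn Res}, 23. arXiv:2006.07998.

Papantoni-Kazakos, P. and Gray, R. M. (1979). Robustness of estimators on stationary observations. \emph{Ann Probab}, 7, 989--1002.

Shields, P. C. (1996). \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society.

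Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. \emph{J R Stat Soc B}, 17, 235--242.
\par\endgroup

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem \ref{T:scales}}

Put $m_u(y)=\max_xP^u(x,y)$. Rows of $P^{u+1}$ are mixtures of rows of $P^u$, so $m_u$ is pointwise non-increasing in $u$. Write $m=m_k$ and $\eta=\Phi(k)-\Phi(8k)$.

Call a probability vector \emph{admissible} if it equals $\lambda P^k$ for some probability vector $\lambda$. Admissible vectors are bounded by $m$, and they stay admissible under mixing and under multiplication by $P$. For such vectors define
\[
\langle\nu,\mu\rangle=\sum_{y:\,m(y)>0}\frac{\nu(y)\mu(y)}{m(y)},\qquad \iota(\nu)=1-\langle\nu,\nu\rangle\ge0 .
\]
Since $\nu\mu/m\le\min(\nu,\mu)$ and $0\le\nu/m\le1$,
\begin{equation}\label{E:a}
\TV(\nu,\mu)\le1-\langle\nu,\mu\rangle\le\iota(\nu)+\TV(\nu,\mu).
\end{equation}
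Averaging the first inequality gives
\begin{equation}\label{E:b}
\sum_w\lambda(w)\,\TV(P_w^k,\lambda P^k)\le\iota(\lambda P^k).
\end{equation}

\emph{Step 1: $\iota$ is small on average.} For any $x$, we have $m\ge P_x^k$, so Jensen's inequality gives $\sum_zm(z)P^{6k}(z,y)^2\ge P^{7k}(x,y)^2$. Maximize over $x$ for each $y$, and use $m_{7k}^2/m\ge2m_{7k}-m$. This yields
\begin{equation}\label{E:c}
\sum_zm(z)\,\iota(P_z^{6k})\le\Phi(k)-\sum_{y:\,m(y)>0}\frac{m_{7k}(y)^2}{m(y)}\le2\eta .
\end{equation}

\emph{Step 2: $\iota$ is almost monotone.} We claim that for admissible $\nu$ and $0\le s\le7k$,
\begin{equation}\label{E:d}
\iota(\nu)\le\iota(\nu P^s)+\eta .
\end{equation}
Put $\nu'=\nu P^s$ and $m'=mP^s$. Then $\nu'\le\min(m,m')$ and $m'\ge m_{8k}$, and $m,m'$ have the same total mass. Sums involving $\nu'$ are taken over its support. The Cauchy--Schwarz inequality gives $\sum\nu'^2/m'\le\langle\nu,\nu\rangle$. Moreover,
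\[
\sum\nu'^2\Big(\frac1m-\frac1{m'}\Big)\le\sum_y(m'-m)_+=\sum_y(m-m')_+\le\sum_y(m-m_{8k})=\eta .
\]
Adding the two inequalities proves (\ref{E:d}).

\emph{Step 3: a dichotomy.} Let $\nu,\mu$ be admissible with $\iota(\nu P^k)\le\beta$ and $\iota(\mu P^k)\le\beta$. We claim that $d=\TV(\nu,\mu)$ satisfies
\begin{equation}\label{E:e}
d(1-d)\le4\beta+2\eta .
\end{equation}
Put $d'=\TV(\nu P^k,\mu P^k)$. By the triangle inequality and (\ref{E:b}),
\[
(1-d)d'\le\sum_w\min\{\nu(w),\mu(w)\}\big[\TV(P_w^k,\nu P^k)+\TV(P_w^k,\mu P^k)\big]\le2\beta .
\]
The midpoint $\xi=(\nu+\mu)/2$ satisfies $2\iota(\xi)=1-\langle\nu,\mu\rangle+\{\iota(\nu)+\iota(\mu)\}/2$, and the same identity holds after applying $P^k$. Hence (\ref{E:a}) and (\ref{E:d}) give
\[
d\le2\iota(\xi)\le2\iota(\xi P^k)+2\eta\le d'+2\beta+2\eta .
\]
Multiplying by $1-d$ proves (\ref{E:e}).

\emph{Step 4: approximate periodicity.} Fix $z$. Put $\beta=\iota(P_z^{6k})+\eta$ and $g=4\beta+2\eta$. By (\ref{E:d}), $\iota(P_z^u)\le\beta$ for $k\le u\le6k$. Note that $k\ge K$.

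By (\ref{E:b}), each of the $K+1$ vectors $P_z^k,\ldots,P_z^{k+K}$ is within $\beta$ of a row of $P^k$. Two of them must be within $\beta$ of the same row. Since $P$ contracts total variation, there is $p\in\{1,\ldots,K\}$ such that $\TV(P_z^u,P_z^{u+p})\le2\beta\le g/2$ for all $u\ge2k$.

This $p$ divides $k$. For $0\le i\le3k/p$, put $f(i)=\TV(P_z^{2k},P_z^{2k+ip})$. Then $f(0)=0$ and $f(i+1)\le f(i)+g/2$. By (\ref{E:e}), also $f(i)\{1-f(i)\}\le g$.

Suppose that $g\le1/5$. If $f(i)\le2g$, then $f(i+1)\le1/2$, and therefore $f(i+1)\le2g$. By induction, $f(3k/p)\le2g$. If instead $g>1/5$, then $f(3k/p)\le1\le5g$. In both cases,
\[
\TV(P_z^{2k},P_z^{5k})\le5g=20\,\iota(P_z^{6k})+30\eta .
\]
Average over $z$ with the weights $P^k(x,z)\le m(z)$, and use (\ref{E:c}). The result is $\TV(P_x^{3k},P_x^{6k})\le70\eta$, which is (\ref{E:leak}). The second assertion follows because $\sum_j\{\Phi(N2^j)-\Phi(N2^{j+3})\}\le3(K-1)$. \qed

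\subsection{Proof of Theorem \ref{T:main}}

Put $W=(T+1)\db_T$ and $D=(T+1)\bar\delta_T$. Under any coupling, $\delta(s,t)$ is at most the expected number of disagreements in $\{s,t\}$. This gives $D\le W$, and $\delta_k\le2\db$ in the stationary case. In that case also $\bar\delta_T\le\sup_k\delta_k$. It remains to prove $W\le CKD$.

Let $X$ have matrix $P$ and marginals $p_t$, and let $X'$ have matrix $Q$ and marginals $q_t$, for all $t\ge 0$. Put $\Delta_k=Q^k-P^k$. For a non-negative row vector $\gamma$, define
\[
\|A\|_\gamma=\frac12\sum_x\gamma(x)\sum_y|A(x,y)|,\qquad \|A\|_\infty=\max_x\sum_y|A(x,y)| .
\]
The seminorm $\|A\|_\gamma$ is additive in $\gamma$. It satisfies $\|AB\|_\gamma\le\|A\|_\gamma\|B\|_\infty$, and $\|BA\|_\gamma\le\|A\|_{\gamma B}$ for entrywise non-negative $B$. For $t+k\le T$, the triangle inequality gives
\begin{equation}\label{E:f}
\|\Delta_k\|_{q_t}\le\delta(t,t+k)+\delta(t,t)\le2\delta(t,t+k).
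\end{equation}
Consider a list of pairs, with repetitions allowed, in which each time belongs to at most $m$ pairs. Greedy colouring splits it into at most $2m$ pairings, so
\begin{equation}\label{E:g}
\sum_{\text{list}}\delta(s,t)\le2mD .
\end{equation}

Let $N=\mathrm{lcm}(1,\ldots,K+1)$ and $k_j=3N2^j$. Hanson (1972) proved that $\mathrm{lcm}(1,\ldots,n)<3^n$, so $\lceil\log_2k_0\rceil\le4K$. Finally, put
\[
Z_j=Q^{k_j}\Delta_{k_j}P^{k_j}.
\]
The first lemma bounds $W$ in terms of the $Z_j$, and the next two bound sums of the $Z_j$ over scales.

\begin{lemma}\label{L:hybrid}
$\displaystyle W\le89KD+6\sum_{j\ge0}\ \sum_{t=0}^{T-3k_j}\|Z_j\|_{q_t}$.
\end{lemma}

\noindent\emph{Proof.} By Kantorovich--Rubinstein duality, $W=\mathbb EF(X')-\mathbb EF(X)$ for some $F:S^{T+1}\to\mathbb R$ that is 1-Lipschitz for the Hamming distance. For $E\subseteq\mathbb Z$, let $|E|$ denote the number of its points in $[0,T]$, and let $F_E$ be the minimum of $F$ over those coordinates. If $E\subseteq E'$, then $F_E-F_{E'}$ takes values in $[0,|E'|]$ and does not depend on the coordinates in $E$.

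\emph{Hybrid laws.} For $a\ge0$, let $H_a$ be the law on $S^{T+1}$ of a path that starts from $q_0$, moves by $Q$ until time $a$, and moves by $P$ afterwards. For $-\infty\le a<0$, let $H_a$ be the law of $X$. Thus $H_a$ is the law of $X'$ when $a\ge T$.

A \emph{block} is an integer interval $B=(a,b]$, and we put $\mu_B=H_b-H_a$. A \emph{window} for $B$ is an open integer interval $E=(a',b')$ with $a'\le a$ and $b'\ge b$. Let $\rho(B,E)$ be the total variation distance between the marginals of $H_a$ and $H_b$ on the coordinates outside $E$. The Markov property gives
\begin{equation}\label{E:rho}
\begin{aligned}
\rho(B,E)&=0 &&\text{if } b<0 \text{ or } b'>T,\\
\rho(B,E)&\le\delta(b,b) &&\text{if } a<0\le b\le T,\\
\rho(B,E)&=\|Q^{a-a'}\Delta_{b-a}P^{b'-b}\|_{q_{a'}} &&\text{if } a'\ge0 \text{ and } b'\le T .
\end{aligned}
\end{equation}
In the last case, the two marginals differ only in the kernel from time $a'$ to time $b'$.

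For a partition $\mathcal B$ of $\mathbb Z$ into blocks with windows $E(B)$, put $V(\mathcal B)=\sum_B\mu_B(F_{E(B)})$. Only finitely many terms are non-zero. Suppose that $\mathcal B'$ is coarser, and that the block $B'\in\mathcal B'$ containing $B$ always has $E(B')\supseteq E(B)$. Since $\mu_B$ is additive in $B$,
\begin{equation}\label{E:coarse}
|V(\mathcal B)-V(\mathcal B')|=\Big|\sum_{B\in\mathcal B}\mu_B\big(F_{E(B)}-F_{E(B')}\big)\Big|\le\sum_{B\in\mathcal B}|E(B')|\,\rho(B,E(B)).
\end{equation}
We apply this to randomly shifted partitions. Choose $J$ with $k_J>T$, and let $\sigma$ be uniform on $\{0,\ldots,k_J-1\}$.

\emph{Scales below $k_0$.} Let $\mathcal C_0$ have cut points $\sigma+k_0\mathbb Z$. Obtain $\mathcal C_{i+1}$ from $\mathcal C_i$ by cutting each block of length $\ell\ge2$ into blocks of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. In these partitions, $(a,b]$ has window $(a,b)$. At $i=\lceil\log_2k_0\rceil$ all windows are empty, so $V(\mathcal C_i)=W$.

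For each $\ell\ge 1$, (\ref{E:f})--(\ref{E:rho}) give
\[
\sum_{a\in\mathbb Z}\rho\big((a,a+\ell],(a,a+\ell)\big)\le\sum_{b=0}^T\delta(b,b)+2\sum_{a=0}^{T-\ell}\delta(a,a+\ell)\le9D .
\]
Each $\mathcal C_{i+1}$ is a uniformly shifted copy of a fixed partition with period $k_0$. Over the blocks of one period, the lengths of their parent blocks sum to at most $2k_0$. Hence (\ref{E:coarse}) gives $\mathbb E|V(\mathcal C_{i+1})-V(\mathcal C_i)|\le18D$.

\emph{Scales from $k_0$ upwards.} For $0\le j\le J$, let $\mathcal B_j$ have cut points $\{a\ge k_j:\ a\equiv\sigma\pmod{k_j}\}$. Its first block is $(-\infty,b]$, with $b$ uniform on the integers in $[k_j,2k_j)$. Give $(a,b]\in\mathcal B_j$ the window $(a-k_j,b+k_j)$. Each such window has $|E|\le3k_j$.

The partitions $\mathcal C_0,\mathcal B_0,\ldots,\mathcal B_J$ are successively coarser and have nested windows. The bound $9D$ above gives $\mathbb E|V(\mathcal C_0)-V(\mathcal B_0)|\le27D$. Each $a\ge k_j$ is a cut point of $\mathcal B_j$ with probability $1/k_j$. So (\ref{E:rho}) and (\ref{E:coarse}), with $t=a-k_j$, give
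\[
\mathbb E|V(\mathcal B_j)-V(\mathcal B_{j+1})|\le6\sum_{k_j\le b<2k_j,\ b\le T}\delta(b,b)+6\sum_{t=0}^{T-3k_j}\|Z_j\|_{q_t}.
\]
Summed over $j$, the first terms contribute at most $6D$. Finally $V(\mathcal B_J)=0$, because all its windows extend beyond $T$. Adding the bounds proves the lemma, since $18\cdot4K+27+6\le89K$. \qed

\begin{lemma}\label{L:sum}
Let $P,Q$ be substochastic $K\times K$ matrices, and define $\Delta_k,Z_j$ as above. If $\gamma\ge0$ and $\gamma Q\le\gamma$, then for every $J\geq0$,
\[
\sum_{j=0}^J\|Z_j\|_\gamma\le2521K\max_{j\le J}\|\Delta_{k_j}\|_\gamma .
\]
\end{lemma}

\noindent\emph{Proof.} Denote the maximum by $\varrho$, and put $e_j=\|Z_j\|_\gamma$. Left multiplication by $Q$ and right multiplication by $P$ are contractions for $\|\cdot\|_\gamma$, so $e_j\le\varrho$ for $j\le J$.

The support of $\gamma$ is closed under $Q$. Define $R(z,x)=\gamma(x)Q(x,z)/\gamma(z)$ on this support, and $R=0$ elsewhere. Then $R$ is substochastic and $\gamma(x)Q^k(x,z)=\gamma(z)R^k(z,x)$. Put
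\[
u_j=\|R^{2k_j}-R^{k_j}\|_\infty,\qquad v_j=\|P^{2k_j}-P^{k_j}\|_\infty .
\]
Adjoin an absorbing state and apply Theorem \ref{T:scales} with $K+1$ states. This gives $\sum_ju_j\le420K$ and $\sum_jv_j\le420K$.

Fix $j<J$, and write $A=Q^{k_j}$, $B=P^{k_j}$ and $\Delta=A-B$. Then
\[
\|(A^2-A)\Delta\|_\gamma\le u_j\varrho,\qquad \|\Delta(B^2-B)\|_\gamma\le v_j\varrho .
\]
The first bound holds because $\sum_x\gamma(x)|(A^2-A)(x,z)|\le u_j\gamma(z)$. For $i,l\ge1$, raising $i$ by one therefore changes $A^i\Delta B^l$ by at most $u_j\varrho$ in seminorm. Raising $l$ by one changes it by at most $v_j\varrho$.

Since $A^2-B^2=A\Delta+\Delta B$, we have $Z_{j+1}=A^3\Delta B^2+A^2\Delta B^3$. Comparing each term with $Z_j=A\Delta B$ yields
\[
2e_j\le e_{j+1}+3(u_j+v_j)\varrho .
\]
Summing over $j<J$ gives $\sum_{j<J}e_j\le e_J+2520K\varrho$. Hence $\sum_{j\le J}e_j\le(2520K+2)\varrho$. \qed

\begin{lemma}\label{L:local}
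Let $P,Q$ be stochastic, and let $h\ge1$ and $0\le a\le b$ be integers. Then
\[
\sum_{j:\,k_j\le h/K}\ \sum_{t=a}^b\|Z_j\|_{q_t}\le102000\,K\max_{j:\,k_j\le h/K}\ \sum_{t=a}^{b+Kh}\|\Delta_{k_j}\|_{q_t},
\]
where an empty maximum is zero.
\end{lemma}

\noindent\emph{Proof.} For any stochastic $K\times K$ matrix $B$ and any $m\ge1$, we have entrywise
\begin{equation}\label{E:loop}
B^m\le m^K\sum_{i=0}^{K-1}B^i .
\end{equation}
To see this, take a path of length $m$ from $x_0=x$ to $y$. Let $x_1$ be the state following its last visit to $x_0$, let $x_2$ follow its last visit to $x_1$, and so on. This produces distinct states $x_0,\ldots,x_i=y$ with $i<K$. Given these states and the times of the $i$ jumps, the corresponding paths have total probability at most $\prod_lB(x_{l-1},x_l)$. There are at most $m^K$ choices of times, and summing over the states gives (\ref{E:loop}).

Put $\beta=e^{-K/h}$ and
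\[
\gamma=\sum_{t=a}^bq_t+\sum_{u\ge0}\beta^{u+1}q_{b+1+u}.
\]
Comparing the coefficients of each $q_t$ shows that $\gamma(\beta Q)\le\gamma$. By (\ref{E:loop}) with $B=Q^h$,
\[
\sum_{u\ge0}\beta^uQ^u\le\sum_{m\ge0}e^{-Km}Q^{mh}\sum_{r=0}^{h-1}Q^r\le\Big(1+\sum_{m\ge1}(me^{-m})^K\Big)\sum_{u=0}^{Kh-1}Q^u\le2\sum_{u=0}^{Kh-1}Q^u .
\]
Therefore $\sum_{t=a}^bq_t\le\gamma\le2\sum_{t=a}^{b+Kh}q_t$.

Apply Lemma \ref{L:sum} to $\beta P$, $\beta Q$ and $\gamma$. The matrices $Z_j$ are multiplied by $\beta^{3k_j}$, which is at least $e^{-3}$ when $k_j\le h/K$. The matrices $\Delta_{k_j}$ are multiplied by $\beta^{k_j}\le1$. The claim follows because $2e^3\cdot2521<102000$. \qed

\medskip\noindent\emph{Completion of the proof.} We split the double sum in Lemma \ref{L:hybrid} into two parts.

First consider the terms with $3k_j\le T-t<8K^2k_j$. By (\ref{E:f}),
\[
\|Z_j\|_{q_t}\le\|\Delta_{k_j}\|_{q_{t+k_j}}\le2\delta(t+k_j,t+2k_j).
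\]
Each time $s$ in this pair satisfies $k_j\le T-s<8K^2k_j$. A given $s$ thus belongs to at most $2\{1+\log_2(8K^2)\}\le8K$ of the pairs. By (\ref{E:g}), these terms sum to at most $32KD$.

Next consider the terms with $T-t\ge8K^2k_j$. Each such $t$ lies in one of the intervals
\[
I_h=\{t\ge0:\ 4Kh\le T-t<8Kh\},\qquad h=1,2,4,\ldots,
\]
and then $k_j\le h/K$. Apply Lemma \ref{L:local} to each $I_h$ that occurs, and let $k(h)\le h/K$ be a maximizing lag. By (\ref{E:f}), the terms with $t\in I_h$ sum to at most $204000K$ times a sum of $\delta(t,t+k(h))$ over distinct $t$. Both times $s$ in each of these pairs satisfy $2Kh\le T-s<8Kh$. A given $s$ therefore occurs for at most two values of $h$, and in at most four pairs altogether. By (\ref{E:g}), these terms sum to at most $1632000\,KD$.

Altogether, $W\le\{89+6(32+1632000)\}KD\le10^7KD$. \qed

\subsection{Proofs of Theorems \ref{T:lower} and \ref{T:est}}

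\emph{Theorem \ref{T:lower}.} Suppose that $\db(\theta,\theta')<\eps$, and take an optimal ergodic coupling. Draw $X'_0,\ldots,X'_T$ from its conditional law given $X_0,\ldots,X_T$. Report $X'$ if it differs from $X$ in at most $\eps(T+1)$ places, and report $X$ otherwise. By the ergodic theorem, $X'$ is reported with probability tending to one. A consistent estimator then converges to $\theta'$, so $b(\theta,\eps)\ge\|\theta'-\theta\|$. \qed

\medskip\noindent\emph{Theorem \ref{T:est}.} Let $P=P(\theta)$ have mixing time $\tau$ and stationary law $p$. Under pure data, each entry of $\widehat M_k$ is unbiased. It is an average of indicators whose covariances at separation $u>k$ are at most $2^{-\lfloor(u-k)/\tau\rfloor}$ in absolute value. Its variance is therefore $O(k/T)$, uniformly in $k\le L_T$. Summing the standard deviations over entries and lags gives
\begin{equation}\label{E:pure}
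G_T(\theta)=O_P(L_T^{3/2}T^{-1/2})=o_P(a_T)\qquad\text{under pure data}.
\end{equation}
One replaced state affects at most two pairs at each lag. So $G_T(\theta)\le2\eps+o_P(1)$, uniformly over $\eps$-contaminations. By the triangle inequality, uniformly over $\theta'\in\Theta_T$,
\begin{equation}\label{E:fit}
\max_{k\le L_T}\delta_k(\theta,\theta')\le2G_T(\theta)+a_T\le4\eps+o_P(1).
\end{equation}

Let $Q=P(\theta')$ have stationary law $q$. We have $\Delta_{k+\tau}=Q^k\Delta_\tau+\Delta_kP^\tau$. The rows of $\Delta_k$ sum to zero, and $P^\tau$ contracts such rows by a factor $1/2$. Hence $\|\Delta_{k+\tau}\|_q\le\|\Delta_\tau\|_q+\frac12\|\Delta_k\|_q$, and by induction $\sup_k\|\Delta_k\|_q\le2\max_{k\le\tau}\|\Delta_k\|_q$. Using (\ref{E:f}) and $\delta_k\le\TV(p,q)+\|\Delta_k\|_q$, we obtain
\[
\sup_k\delta_k\le5\max_{k\le\tau}\delta_k .
\]
Eventually $L_T\ge\tau$. Then (\ref{E:fit}) and (\ref{E:stat}) give $\db(\theta,\widetilde\theta_\alpha)\le20CK\eps+o_P(1)$, which proves (i).

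For (ii), take $Q=P(\widehat\theta_\alpha)$, so that $\|\Delta_1\|_q=O_P(T^{-1/2})$. Telescoping gives $\|\Delta_k\|_q\le k\|\Delta_1\|_q$. The identity $q-p=q\Delta_\tau+(q-p)P^\tau$ gives $\TV(p,q)\le2\|\Delta_\tau\|_q$. So $\max_{k\le L_T}\delta_k(\theta,\widehat\theta_\alpha)=O_P(L_TT^{-1/2})$. With (\ref{E:pure}), this shows that $G_T(\widehat\theta_\alpha)=o_P(a_T)$. Hence $\widehat\theta_\alpha\in\Theta_T$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{T:counts}}

(i) We use the classical correspondence between transition counts and trails in a directed multigraph (Whittle, 1955). Fix $0<s<\eps/r$ and put $\theta'=\theta+s(1-\theta)$. Then $P(\theta')=(1-s)P(\theta)+sU$, and both stationary laws are uniform. Every word of length $r+1$ is thus at least $(1-s)^r>1-\eps$ times as likely under $\theta'$ as under $\theta$.

Simulate a path $X'_0,\ldots,X'_T$ that copies the first $r$ states of $X$ and then moves by $P(\theta')$. Its law has a density bounded uniformly in $T$ with respect to the stationary law at $\theta'$. A consistent estimator applied to $X'$ therefore converges to $\theta'$.

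Keep $X_0,\ldots,X_m$, where $m=\lceil(1-\eps)T\rceil$. With probability tending to one, every word of length $r+1$ occurs more often in $X'$ than in this segment. Regard each surplus occurrence as a directed edge from its first $r$ letters to its last $r$ letters. The resulting multigraph is connected, because every word occurs. Its out-degree minus in-degree equals $\mathbf 1_v-\mathbf 1_w$, where $v$ and $w$ are the final $r$-letter words of the kept segment and of $X'$. Hence it has an Euler trail from $v$ to $w$.

Appending this trail to the kept segment gives a record with the same first $r$ states and the same word counts as $X'$. It differs from $X$ in at most $T-m\le\eps T$ places. So $b(\theta,\eps)\ge s(1-\theta)$, and we let $s\uparrow\eps/r$.

(ii) For $\theta'>\theta$, couple the chains as follows. With probability $\theta$, both jump to the same uniform state. With probability $\theta'-\theta$, only the second jumps to a uniform state. Otherwise both stay. They can disagree only if the most recent jump was of the second kind, so $\db\le(\theta'-\theta)/\theta'$. Taking $\theta'=\theta(1+\eps)$ gives $\omega(\theta,\eps)\ge\theta\eps$.

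For the upper bound, direct calculation gives
\[
\delta_k(\theta,\theta')=(1-1/K)\,|(1-\theta)^k-(1-\theta')^k| .
\]
The mixing time $\tau$ of $P(\theta)$ satisfies $1/4<(1-\theta)^\tau\le1/2$, and hence $1/\tau\le2\theta$. Suppose that $\delta_\tau\le1/16$. Then $(1-\theta')^\tau$ differs from $(1-\theta)^\tau$ by at most $2\delta_\tau$, and so is at least $1/8$. The derivative of $y^{1/\tau}$ on $[1/8,1]$ is at most $8/\tau$. Therefore
\begin{equation}\label{E:ex}
|\theta-\theta'|\le16\,\delta_\tau/\tau\le32\,\theta\,\delta_\tau .
\end{equation}
Since $\delta_\tau\le2\db$, this gives $\omega(\theta,\eps)\le64\,\theta\eps$.

(iii) Combine (\ref{E:fit}) with (\ref{E:ex}), noting that $4\eps<1/16$. \qed

\subsection{Proof of Theorem \ref{T:panel}}

Put $r_n=\big([K^2+\log\{(T+1)^2/\zeta\}]/(2n)\big)^{1/2}$. Apply Hoeffding's inequality to each of the $2^{K^2}$ subsets of $S^2$ and each pair of times. With probability at least $1-\zeta$, every empirical table of the uncontaminated data is within $r_n$ of $M_{st}(\theta)$.

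One replaced entry changes at most one table in any pairing, and changes it by at most $1/n$. On the above event, therefore, $G_n(\theta)\le\eps+r_n$. For $\theta'\in\Theta_n$, the triangle inequality gives
\[
\bar\delta_T(\theta,\theta')\le G_n(\theta)+G_n(\theta')\le2\eps+2r_n+a_n .
\]
Theorem \ref{T:main} now gives the finite-sample bound. Taking $\zeta=1/n$ gives the upper bound on the maxbias.

For the lower bound, suppose that $\db_T(\theta,\theta')<\eps$, and apply an optimal coupling independently to each sequence. By the law of large numbers, at most $\eps n(T+1)$ entries change with probability tending to one. The new data have the law at $\theta'$, and we conclude as in the proof of Theorem \ref{T:lower}. \qed

\end{document}
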